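# Bias and loss of ergodicity in constrained hybrid Monte-Carlo at arbitrarily small step-size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartmann's hybrid Monte-Carlo scheme combines RATTLE with a Metropolis test to sample a Gibbs measure on a constraint manifold. Simulations have shown that it can be biased unless each step is checked for reversibility. We determine when this check is dispensable on compact connected hypersurfaces. For a class of constraint solvers that includes the choice of the closest root, and for any fixed step-size and trajectory length, the unchecked scheme preserves the Gibbs measure of every smooth potential if and only if the hypersurface is convex. On a torus of revolution every locally convergent solver, including Newton's method, is biased for some potential.

With the closest root the unchecked chain can even be transient. This happens for the one-step scheme on a periodic curve, for weakly confining potentials and all small step-sizes. It also happens for a Gaussian potential on Fermat's spiral, for all step-sizes and trajectory lengths. Finally, the check does not ensure ergodicity. On a paraboloid with a quartic potential, the closest-root chain with at least three steps per trajectory is reversible, yet confined to a bounded set for every step-size.

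## 1 Introduction

Let a mechanical system with potential $V$ be constrained to a manifold $\Sigma$ with surface measure $\sigma$. Its equilibrium at inverse temperature $\beta$ is the Gibbs measure

$$\mu(dq)=Z^{-1}e^{-\beta V(q)}\,\sigma(dq). \tag{1.1}$$

Extending work of Cancès *et al.* [1], Hartmann [2] proposed to sample $\mu$ by hybrid Monte-Carlo (HMC). One draws a momentum, performs $N$ RATTLE steps of size $h$, and applies a Metropolis test. According to [2, Proposition 4.7], the resulting chain $Q_0,Q_1,\dots$ obeys the Law of Large Numbers

$$\frac1j\sum_{i=0}^{j-1}f(Q_i)\to\int f\,d\mu \tag{1.2}$$

if $V$ is smooth and bounded below and $\tau=Nh$ is small. The scheme is also described there as free of bias at every stable step-size.

**The projection problem.** The argument in [2] treats RATTLE as a globally defined reversible map, but the constraint equation may have several roots or none. Zappa *et al.* [3] and Lelièvre *et al.* [4] saw that this can destroy detailed balance. They exhibited a bias numerically and removed it by a *reverse check*, which rejects any step that the solver cannot retrace. Since the check is costly and seldom fails for small $h$, it is often considered dispensable; see [5, Section 3.5] and [6, Remark 1].

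The irreducibility argument of [2] remains a standard reference [7], and related arguments appear in [6, 8]. Without constraints, irreducibility is known under growth conditions on $V$ [1, 9]. The familiar counterexample is a Gaussian at a resonant step-size [10, Example A.1].

**Main objective.** We examine both hypotheses behind (1.2), invariance and irreducibility, and show that a small step-size secures neither.

Section 3 treats compact connected hypersurfaces and solvers satisfying conditions (S1) and (S2) below. The unchecked scheme preserves $\mu$ for all smooth $V$ exactly when $\Sigma$ is convex. The obstruction is that a nonconvex hypersurface forces two different states to have the same successor. On the torus we also cover Newton's method.

Section 4 measures the damage for the closest-root solver. With $N=1$ and small $h$, one local feature of a curve causes an exponentially small bias if the curve is closed and $V=0$. The same feature causes transience if it is repeated periodically and the force decays at infinity. A second example, with a Gaussian potential, is transient for every $h$ and $N$.

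Section 5 gives a convex algebraic example on which the closest-root scheme violates (1.2) for all $h>0$ and $N\ge3$, with or without the reverse check.

## 2 Constrained hybrid Monte-Carlo

As in the theoretical part of [2], we take unit masses and one constraint. Thus $\Sigma\subset\mathbf R^{d+1}$, $d\ge1$, is a smooth connected hypersurface that is closed as a subset. It bounds a closed domain $K$, taken to be compact when $\Sigma$ is, and we call $\Sigma$ convex if $K$ is convex. We write $n$ for the outer unit normal, $P_q$ for the orthogonal projection onto $T_q\Sigma$, and $\nabla$ for the tangential gradient. Potentials are smooth, with $Z<\infty$.

### 2.1 RATTLE and its solvers

Eliminating the multipliers, a RATTLE step from $(q,p)$ to $(q',p')$, with $q'\in\Sigma$, reads

$$v=hp-\frac{h^2}2\nabla V(q),\qquad P_q(q'-q)=v,\qquad p'=\frac1hP_{q'}(q'-q)-\frac h2\nabla V(q'). \tag{2.1}$$

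We call $q+v$ the *predictor*. The *roots* are the points of $\Sigma$ on the line $q+v+\mathbf R\,n(q)$. A root $q'$ is *simple* if $\langle n(q),n(q')\rangle\ne0$. A root is closest to $q$ if and only if it is closest to the predictor.

**Definition 2.1.** *A solver is a Borel rule that assigns to each $(q,v)$ either a root or a failure. We write $q\to q'$ if it returns $q'$ for $v=P_q(q'-q)$. We consider three properties.*

- *(S1) Every point has a neighbourhood $Y$ such that $y\to y'$ for all $y,y'\in Y$.*
- *(S2) If roots exist and all satisfy $\langle q'-q,n(q)\rangle\le0$, the closest one is returned.*
- *(S3) If the predictor $q'=q+v$ is itself a simple root, then $x\to x'$ for all $(x,x')$ near $(q,q')$.*

Property (S3) expresses local convergence and implies (S1). It is essentially the standing assumption of [4, Section 2.2.2], and Newton's method started at the predictor satisfies it. The *closest-root solver*, also considered in [4], returns a closest root whenever a root exists, with ties broken by any Borel rule. It has all three properties.

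A solver started at the unconstrained Verlet point also sees the normal force. It fits our definition when $V$ is extended off $\Sigma$ with zero normal derivative, which is always possible.

An HMC transition from $q_0$ draws $p_0\sim\mathcal N(0,\beta^{-1}I)$ in $T_{q_0}\Sigma$ and performs $N$ steps. It accepts $q_N$ with probability $\min(1,e^{-\beta\Delta H})$, where $H=V+|p|^2/2$. A failure of the solver counts as a rejection. We denote the transition kernel by $\mathcal K$. The *checked* scheme also rejects unless $q_{k+1}\to q_k$ for all $k$. It preserves $\mu$ [3, 4], so the following criterion applies to it.

**Proposition 2.2** (Tierney [11]). *Suppose a Markov chain preserves $\mu$ and, from every point, reaches every set of positive $\mu$-measure with positive probability. Then, for $f\in L^1(\mu)$, (1.2) holds almost surely for $\mu$-almost every initial point.*

### 2.2 The balance of probability

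The positions of a RATTLE trajectory satisfy

$$P_{q_k}(q_{k+1}-q_k)+P_{q_k}(q_{k-1}-q_k)=-h^2\nabla V(q_k),\qquad 0<k<N. \tag{2.2}$$

A *path* is a solution $(q_0,\dots,q_N)$ of (2.2) with $\langle n(q_k),n(q_{k+1})\rangle\neq0$ for all $k$. Let $\mathcal A$ be the set of paths with $q_k\to q_{k+1}$ for all $k$, and let $\mathcal A^*$ be the set of their reversals.

The map $G(q,q')=(q,P_q(q'-q))$ is a local diffeomorphism wherever the two normals are not orthogonal. It pulls the measure $\sigma(dq)\,dv$ back to

$$\omega(dq,dq')=|\langle n(q),n(q')\rangle|\,\sigma(dq)\,\sigma(dq'),$$

which is symmetric, as observed in [3]. Equation (2.2) relates $G(q_k,q_{k-1})$ to $G(q_k,q_{k+1})$ by the measure-preserving map $v\mapsto-v-h^2\nabla V$. Hence each pair $(q_k,q_{k+1})$ gives local coordinates on the set of paths, and all these pairs induce from $\omega$ the same measure $m$. This measure is invariant under reversal. So is the weight

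$$w=\exp\bigl(-\beta\max\{E(q_0,q_1),E(q_N,q_{N-1})\}\bigr),$$

where

$$E(q,q')=V(q)+\frac12\Bigl|\frac1hP_q(q'-q)+\frac h2\nabla V(q)\Bigr|^2 .$$

**Lemma 2.3.** *For Borel sets $A\subset\Sigma$, the difference $\mu(A)-\mu\mathcal K(A)$ is a fixed positive multiple of*

$$D(A)=\int_{\{q_0\in A\}}(\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal A^*})\,w\,dm. \tag{2.3}$$

*For $N=1$, accepted moves from any $q$ have the $\sigma$-density*

$$\Bigl(\frac{\beta}{2\pi h^2}\Bigr)^{d/2}\mathbf 1_{q\to q'}\,|\langle n(q),n(q')\rangle|\,e^{\beta V(q)}w(q,q'). \tag{2.4}$$

*Proof.* By Sard's theorem and induction on the number of steps, almost every $(q_0,p_0)$ leads to a failure or to a path. A path in $\mathcal A$ is determined by $(q_0,p_0)$, and $m$ corresponds to $h^d\sigma(dq_0)\,dp_0$.

The initial and final energies are $E(q_0,q_1)$ and $E(q_N,q_{N-1})$. Thus $w$ is the canonical weight times the acceptance probability, and (2.3) is the flow out of $A$ minus the flow into $A$. The same change of variables at fixed $q$ gives (2.4). □

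## 3 Invariance of the Gibbs measure

### 3.1 From irreversibility to bias

An irreversible chain may still preserve $\mu$. We first show that this cannot happen for all potentials. We call $V$ *biased* if $\mu\mathcal K\ne\mu$.

**Lemma 3.1.** *Let $\Sigma$ be compact and let the solver satisfy (S1). Suppose that $x\to y$ for all $(x,y)$ in an open set $W$, and that*

$$\mathcal I=\{(x,y)\in W: y\not\to x\}$$

*has positive $\omega$-measure. Then for every $h,\beta,N$ there is a biased potential. For $N=1$ the biased potentials are open and dense in $C^\infty(\Sigma)$.*

*Proof.* Choose $(x_0,y_1)\in\mathcal I$ with nonorthogonal normals, all of whose neighbourhoods meet $\mathcal I$ in positive measure. By (S1), $x_0\ne y_1$. Take small coordinate balls $X\ni x_0$ and $Y\ni y_1$ with disjoint closures, such that $X\times Y\subset W$ and $Y$ is as in (S1).

*The case $N=1$.* For fixed $A$, the number $D(A)$ depends continuously on $V\in C^1$. This gives openness.

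Suppose that all potentials near some $V$ are unbiased. Adding a small bump at $x_0$, we may assume $E(x_0,y_1)\ne E(y_1,x_0)$. Say the first is larger; otherwise exchange the roles of $X$ and $Y$ below. Shrink the balls so that $E(x,y)-E(y,x)$ has a positive lower bound on $X\times Y$.

Replace $V$ by $V+t\psi$ with $\psi\in C_c^\infty(X)$. For $A\subset Y$ and small $t$, the only part of $D(A)$ that depends on $t$ is

$$-\int_{\mathcal I\cap(X\times A)}\exp\Bigl(-\beta\Bigl[E(x,y)+t\Bigl(\psi+\frac h2\langle p,\nabla\psi\rangle\Bigr)+\frac{t^2h^2}8|\nabla\psi|^2\Bigr]\Bigr)d\omega .$$

Here $\psi$ is evaluated at $x$, and $p=P_x(y-x)/h+h\nabla V(x)/2$. The second derivative at $t=0$ must vanish.

Let $\xi$ be a coordinate function on $X$ and $\chi\in C_c^\infty(X)$. Take in turn $\psi=k^{-1}\chi\sin(k\xi)$ and $\psi=k^{-1}\chi\cos(k\xi)$, add the two identities, and let $k\to\infty$. We obtain

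$$\int_{\mathcal I\cap(X\times A)}\chi^2\bigl(\beta\langle p,\nabla\xi\rangle^2-|\nabla\xi|^2\bigr)e^{-\beta E}\,d\omega=0 .$$

Since $\chi$ and $A$ are arbitrary, the bracket vanishes almost everywhere on $\mathcal I\cap(X\times Y)$. For each $x$ this confines $p$ to two hyperplanes, so that set is $\omega$-null. This contradiction proves density.

*The case $N\ge2$.* By (2.2), interior points of paths satisfy $|\nabla V|\le M:=2\operatorname{diam}(\Sigma)/h^2$. Choose further distinct points $y_2,\dots,y_N\in Y$. Fix a smooth $V_1\ge0$ with $|\nabla V_1|>M$ on $X$, whose gradients at $y_1,\dots,y_{N-1}$ make $(x_0,y_1,\dots,y_N)$ a path. Fix also a Morse function $g\ge1$, and set

$$V=\chi V_1+(1-\chi)\Lambda g ,$$

where $0\le\chi\le1$ is a cutoff equal to one near $\overline X\cup\overline Y$.

Let $B$ be the union of $\operatorname{supp}\chi$ and small balls about the critical points of $g$, with $X\cup Y$ removed. We can make $\sigma(B)$ as small as we like. If $\Lambda$ is then large, we have $V\ge\Lambda$ and $|\nabla V|>M$ outside $X\cup Y\cup B$.

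We claim that the paths in $\mathcal A$ meeting $B$ have measure tending to zero with $\sigma(B)$, uniformly in $V$. Consider the partial map

$$\Theta(q,v)=(q',P_{q'}(q'-q)),$$

defined when the solver returns a simple root $q'$. It does not depend on $V$, and its domain and range lie in the set $\{|v|\le\operatorname{diam}\Sigma\}$ of finite measure. It consists of countably many pieces of diffeomorphisms, so preimages of null sets are null. By absolute continuity, preimages of small sets are small. A trajectory alternates $\Theta$ with the measure-preserving kicks $v\mapsto v-h^2\nabla V$, so induction proves the claim. The same description bounds $m(\mathcal A)$ independently of $V$. Both statements hold for $\mathcal A^*$ by reversal.

Now consider $D(X)$. Since $w\le1$, paths meeting $B$ contribute arbitrarily little. All other paths have their interior points in $Y$, and they fall into three classes.

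1. If $q_N\notin X\cup Y$, then $w\le e^{-\beta\Lambda}$.
2. The paths with $q_N\in X$ form a set invariant under reversal and contribute zero.
3. The paths with $q_N\in Y$ all belong to $\mathcal A$. Those with $(q_0,q_1)\in\mathcal I$ do not belong to $\mathcal A^*$, and they have positive measure near $(x_0,y_1,\dots,y_N)$.

The third class contributes a positive amount that does not depend on $\chi$, $B$ or $\Lambda$. Hence $D(X)>0$ for small $\sigma(B)$ and large $\Lambda$. □

### 3.2 Convex and nonconvex constraints

The convex case is elementary and does not need compactness.

**Lemma 3.2.** *Let $\Sigma$ be convex and let the solver satisfy (S2). Then $q\to q'$ implies $\langle n(q),n(q')\rangle\ge0$, and $\langle n(q),n(q')\rangle>0$ implies $q\to q'$. In particular $\mathcal A=\mathcal A^*$, and the chain is reversible with respect to $\mu$.*

*Proof.* The domain $K$ lies on the inner side of the tangent plane at $q$, so (S2) applies whenever a root exists. The line of roots meets $K$ in an interval, and the closest root is its last point in the direction $n(q)$. A simple root is that last point exactly when $\langle n(q),n(q')\rangle>0$. This condition is symmetric in $q$ and $q'$. □

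**Lemma 3.3.** *If $\Sigma$ is compact and not convex, every solver satisfying (S2) admits sets $W$ and $\mathcal I$ as in Lemma 3.1.*

*Proof.* The boundary of $\operatorname{conv}K$ is not contained in $K$. Otherwise this topological sphere would lie in $\Sigma$, and would equal $\Sigma$ by invariance of domain and connectedness.

Take a supporting hyperplane $\Pi$ at a point of $\partial(\operatorname{conv}K)\setminus K$, with outer normal $n_0$. That point lies in $\operatorname{conv}(K\cap\Pi)$, so $K\cap\Pi$ is not convex. Hence there are $a,b\in K\cap\Pi$ and a point $c\notin K$ between them. Note that $n=n_0$ on $K\cap\Pi$.

Put $u=(b-a)/|b-a|$ and let $y$ maximize $\langle\cdot,u\rangle$ on $K$. Then $n(y)=u\ne n_0$, so $y$ lies strictly on the inner side of $\Pi$.

Shift the line $ab$ slightly in the direction $-n_0$. It now meets the interior of $K$ near $a$ and near $b$, and misses $K$ near $c$. By Sard's theorem, a further small parallel shift makes it transversal to $\Sigma$. The shifted line leaves $K$ at two distinct points $x_1,x_2$, which are as close to $K\cap\Pi$ as we wish. Therefore

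$$\langle n(x_i),u\rangle>0,\qquad \langle y-x_i,n(x_i)\rangle<0,\qquad i=1,2. \tag{3.1}$$

For $(x',y')$ near $(x_i,y)$, the ray $y'+t\,n(x')$, $t>0$, misses $K$. For small $t$ this follows from transversality at $y$. For the remaining $t$, the function $\langle\cdot,u\rangle$ exceeds its maximum on $K$. By the second inequality in (3.1), all roots on this line lie on the inner side of the tangent plane at $x'$, and $y'$ is the closest. So (S2) gives $x'\to y'$ on an open set $W$ containing both $(x_1,y)$ and $(x_2,y)$.

Finally, $x_1-x_2$ is parallel to $n(y)$, so $G(y,x_1)=G(y,x_2)$. By (3.1), $G$ maps two disjoint neighbourhoods of these points diffeomorphically onto one open set. Over each point of that set the solver returns at most one of the two roots. Hence $\omega(\mathcal I)>0$. □

The three lemmas give the classification.

**Proposition 3.4.** *Let $\Sigma$ be a compact connected hypersurface, let the solver satisfy (S1) and (S2), and fix $h,\beta>0$ and $N\ge1$. The unchecked scheme preserves the Gibbs measure of every smooth potential if and only if $\Sigma$ is convex. If $\Sigma$ is not convex and $N=1$, the biased potentials are open and dense in $C^\infty(\Sigma)$.*

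Newton's method need not satisfy (S2). On the torus, used as a test case in [3], local convergence alone forces a bias.

**Proposition 3.5.** *Let $\Sigma\subset\mathbf R^3$ be the torus $(\rho-R)^2+z^2=r^2$, where $0<r<R$ and $\rho$ is the distance from the $z$-axis. For every solver satisfying (S3) and every $h,\beta,N$, there is a biased potential. For $N=1$ the biased potentials are open and dense.*

*Proof.* Put $a=R-r$ and $y=(a,0,0)$, so that $n(y)=(-1,0,0)$. For $a\le\rho\le R$ consider

$$x=\Bigl(-a,\ \sqrt{\rho^2-a^2},\ \sqrt{r^2-(\rho-R)^2}\Bigr)\in\Sigma .$$

A direct computation gives

$$r\,\langle n(x),x-y\rangle=\frac{(\rho-R)(\rho^2+a^2)}{\rho}+r^2-(\rho-R)^2 .$$

This equals $-2ra$ at $\rho=a$ and $r^2$ at $\rho=R$. Fix a zero $\rho\in(a,R)$. Then $y$ lies on the tangent plane at $x$, and $\langle n(x),n(y)\rangle=a(\rho-R)/(r\rho)\ne0$. By (S3), $x'\to y'$ for all $(x',y')$ near $(x,y)$.

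The predictor of the reverse step is the point $x^*$ obtained from $x$ by changing the sign of its first coordinate. By symmetry it is a simple root. By (S3), all nearby reverse steps end near $x^*\ne x$. Lemma 3.1 applies with $\mathcal I=W$. □

## 4 Loss of recurrence

In this section we use the closest-root solver. We need a standard drift criterion of Foster–Lamperti type (cf. [12]).

**Lemma 4.1.** *Let $F$ be a real function whose increments along a Markov chain have uniformly bounded conditional second moments. Suppose the expected increment is at least $c>0$ wherever $F$ is large. Suppose also that, for each $R$, the probability of reaching $\{F\ge2R\}$ has a positive lower bound on $\{|F|\le R\}$. Then $|F(Q_j)|\to\infty$ almost surely, from every initial point.*

*Proof.* Let $M_j$ be the martingale part of $F(Q_j)-F(Q_0)$. Kolmogorov's inequality on dyadic blocks gives

$$\mathbf P[M_j<-R-cj\text{ for some }j]\le C\sum_{i\ge0}\frac{2^i}{(R+c2^{i-1})^2}\le\frac12$$

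for large $R$. Outside this event, a chain started in $\{F\ge2R\}$ stays in $\{F\ge R\}$. So from every point of $\{|F|<R\}$, the probability of visiting that set only finitely often is bounded below. By Lévy's zero-one law, it is almost surely visited only finitely often. □

### 4.1 A one-way valve

The following construction rectifies thermal motion, in the manner of a Brownian ratchet [13]. Put $\varepsilon=10^{-3}$. A *valve* of an oriented plane curve is a pair of subarcs congruent to

$$\Gamma=\{(\sin\theta,\cos\theta-1):|\theta|\le1\},\qquad S=\{(x,\varepsilon):|x|\le1\},$$

with $\theta$ increasing along the curve and $S$ coming after $\Gamma$.

We consider smooth embedded unit-speed curves $\gamma(s)$ with curvature at most $1$. We require that two points at distance at most $1/10$ either have arclength distance at most $1/5$, or lie on the two parts of one valve. A large Ω-shaped loop whose neck is formed by $\Gamma$ and $S$ has these properties. Joining its two ends gives a closed curve $\Sigma_{\rm c}$ with one valve. Repeating it gives a periodic curve $\Sigma_{\rm p}$ with $\gamma(s+L)=\gamma(s)+(\ell,0)$, $\ell>0$. For $\Sigma_{\rm c}$, we let $L$ be the length.

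For a step from $s$ to $s'$ we use the scalar velocities

$$v=\langle\dot\gamma(s),\gamma(s')-\gamma(s)\rangle,\qquad v'=\langle\dot\gamma(s'),\gamma(s')-\gamma(s)\rangle .$$

Let $a(v)=1-\sqrt{1-v^2}$ and define $\delta>0$ by $a(\delta)=\varepsilon$, so that $\delta<1/20$. For $|v|\le\delta$, the curvature bound gives exactly one root with $|s'-s|\le1/5$. We call it the *local root*. It satisfies $|s'-s|\le2|v|\le1/10$.

**Lemma 4.2.** *For $|v|\le\delta$ the solver returns the local root, or jumps from $\Gamma$ to $S$ within a valve. A jump starts at $|\theta|\le1/2$, requires $|v|>\sqrt\varepsilon/2$, and has $|v'|\le|v|$. There are a subarc $I\subset\Gamma$ and a compact interval $J\subset(0,\delta)$, both of positive length, such that a jump occurs for all $s\in I$ and $v\in J$.*

*Proof.* Any other root at least as close as the local one is within distance $1/10$, so it lies across a valve. The starting point then has $|\theta|\le1/2$ on $\Gamma$ or $|x|\le3/5$ on $S$. In the second case the predictor lies on $S$ and is returned.

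On $\Gamma$, the local root is at distance $a(v)$ from the predictor. The root on $S$ is at distance $|g-a(v)|$, where

$$g=\frac{\varepsilon+1-\cos(\theta+\arcsin v)}{\cos\theta}\ge\varepsilon .$$

A jump therefore occurs if $g<2a(v)$, and only if $g\le2a(v)$. Since $a(v)\le v^2$, it requires $|v|>\sqrt\varepsilon/2$. The strict inequality holds when $v>0$, $a(v)=3\varepsilon/4$ and $\theta=-\arcsin v$. This gives $I$ and $J$.

Decompose the chord of a jump at each of its ends. Its squared length is at most $v^2+a(v)^2\le v^2+\varepsilon^2$, and at least $v'^2+\varepsilon^2$. Hence $|v'|\le|v|$. □

Let $N=1$ and, for the moment, $V=0$. By (2.4), accepted moves have density $\mathbf 1_{s\to s'}k(s,s')$, with the symmetric kernel

$$k(s,s')=\Bigl(\frac{\beta}{2\pi h^2}\Bigr)^{1/2}|\langle\dot\gamma(s),\dot\gamma(s')\rangle|\,e^{-\beta\max(v^2,v'^2)/2h^2}.$$

We compare the operators

$$\mathcal LF(s)=\int_{s\to s'}k\,(F(s')-F(s))\,ds',\qquad \mathcal L_0F(s)=\int_{|s'-s|\le1/5}k\,(F(s')-F(s))\,ds'.$$

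Put $\alpha_h=\mathbf P[hp\in J]$ and $r_h=h^{-1}e^{-\beta\delta^2/2h^2}$. Since $J$ is a compact subinterval of $(0,\delta)$, as $h\to0$ we have

$$e^{-C/h^2}\le\alpha_h\le e^{-c/h^2},\qquad r_h=o(\alpha_h). \tag{4.1}$$

Constants may depend on $\beta$ and on the curve.

**Lemma 4.3.** *Let $h$ be small and let $g$ be a bounded $L$-periodic Borel function of mean zero. There is a periodic $u$ with $\mathcal L_0u=g$ everywhere and $\|u\|_\infty\le Ch^{-5/2}\|g\|_\infty$. On $\Sigma_{\rm p}$, the function $\mathcal L_0\,\mathrm{id}$ is periodic, has mean zero, and is uniformly $O(h^3)$.*

*Proof.* We have $k\ge c/h$ for $|s'-s|\le h$. For periodic $u$ of mean zero, Fourier expansion gives

$$-\langle u,\mathcal L_0u\rangle\ge\frac ch\int_0^L\!\!\int_{-h}^h|u(s+t)-u(s)|^2\,dt\,ds\ge c'h^2\|u\|_2^2 .$$

So there is a solution with $\|u\|_2\le Ch^{-2}\|g\|_\infty$. Rewrite the equation as

$$u(s)=\frac{\int k(s,s')u(s')\,ds'-g(s)}{\int k(s,s')\,ds'},$$

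with both integrals over $|s'-s|\le1/5$. This defines a version of $u$ that solves it everywhere. The denominator is bounded below, and on this range $\|k(s,\cdot)\|_2\le Ch^{-1/2}$. The uniform bound follows.

For $|t|\le1/5$ and $s'=s+t$, both $v$ and $v'$ equal $t+O(t^3)$ and have modulus at least $|t|/2$. Also $\langle\dot\gamma(s),\dot\gamma(s')\rangle=1+O(t^2)$. Hence

$$|k(s,s+t)-k(s,s-t)|\le Ch^{-1}(t^2+t^4/h^2)\,e^{-\beta t^2/8h^2}.$$

Integrating against $|t|$ gives $\mathcal L_0\,\mathrm{id}=O(h^3)$. Its mean vanishes by the symmetry and periodicity of $k$. □

We must also exclude very long jumps at moderate energy.

**Lemma 4.4.** *On $\Sigma_{\rm p}$, $s\to s'$ implies $|s'-s|\le C(1+\max(|v|,|v'|))$.*

*Proof.* Let $b$ be the horizontal distance between the two points. By periodicity $|s'-s|\le C(1+b)$. If the claim fails, there are steps with $b/(1+\max(|v|,|v'|))\to\infty$. The curve has bounded height, so the definitions of $v$ and $v'$ force both tangents to become vertical.

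Translate by periods and pass to a subsequence, so that $\gamma(s')$ converges and $\gamma(s)$ goes to infinity on one fixed side. The limit point has a vertical tangent, so its height is strictly between the extreme heights of the curve. The line of roots tends to the horizontal line through it.

Choose an arc joining a lowest to a highest point of the curve, lying strictly on that fixed side of the limit point. The line of roots eventually crosses this arc. The crossing is a root strictly between $\gamma(s')$ and the predictor, contradicting $s\to s'$. □

**Proposition 4.5.** *For every $\beta>0$ there is $h_0>0$ such that the unchecked closest-root scheme with $N=1$ and $0<h<h_0$ has the following properties.*

*(a) On $\Sigma_{\rm c}$ with $V=0$, its unique invariant probability $\pi_h$ satisfies*

$$e^{-C/h^2}\le\|\pi_h-\mu\|_{\rm TV}\le e^{-c/h^2}.$$

*(b) On $\Sigma_{\rm p}$, if $V'(s)\to0$ as $|s|\to\infty$, then $|Q_j|\to\infty$ almost surely from every initial point.*

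*Proof.* (a) Sufficiently short steps have density bounded below, so Doeblin's condition gives a unique $\pi_h$.

Consider the net flow out of $\Gamma$. Pairs with $\max(|v|,|v'|)>\delta$ contribute $O(r_h)$. By Lemma 4.2, any other step entering $\Gamma$ is local and ends near an endpoint of $\Gamma$. No jumps start there, so the step is balanced by its reverse. The jumps to $S$ are never retraced. Thus

$$\mu(\Gamma)-\mu\mathcal K(\Gamma)\ge c\,\alpha_h-Cr_h .$$

The lower bound follows from (4.1) and $\|\mu-\mu\mathcal K\|_{\rm TV}\le2\|\mu-\pi_h\|_{\rm TV}$.

For the upper bound, take $g$ and $u$ as in Lemma 4.3. Since $\pi_h(\mathcal Lu)=0$, Lemma 4.2 gives

$$|\pi_h(g)|=|\pi_h((\mathcal L_0-\mathcal L)u)|\le Ch^{-5/2}\|g\|_\infty\,\mathbf P\bigl[|hp|>\sqrt\varepsilon/2\bigr].$$

(b) Let $f$ be the indicator of the periodic copies of $I$, and let $\bar f>0$ be its mean. By Lemma 4.3 and (4.1), there is $F=\mathrm{id}+u$ with

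$$\mathcal L_0F=\frac{\alpha_h}4(\bar f-f),\qquad\|u\|_\infty=O(h^{1/2}).$$

For $|v|\le\delta$ the two operators differ only through jumps. A jump is accepted with probability one, since $|v'|\le|v|$, and increases $s$ by at least $1/2$. The local step that it replaces changes $s$ by at most $1/10$. For small $h$, the replacement therefore raises the expected increment of $F$ by at least $1/4$.

By Lemma 4.4 and the formula for $k$, steps with $|v|>\delta$ contribute $O(r_h)$ to both $\mathcal LF$ and $\mathcal L_0F$. Hence, for all $s$ and all small $h$,

$$\mathcal LF\ge\frac{\alpha_h}4(\bar f-f)+\frac{\alpha_h}4f-Cr_h\ge\frac{\alpha_h\bar f}8>0 .$$

Fix such an $h$ and switch on $V$. The relation $s\to s'$ is unchanged, and (2.4) replaces $k$ by a kernel $k_V$. Since $V'$ is bounded, Lemma 4.4 gives $k_V(s,s')\le C'e^{-c'(s'-s)^2}$ whenever $s\to s'$, with constants depending on $h$ and $V$. For each $t$, the difference $k_V(s,s+t)-k(s,s+t)$ tends to zero as $s\to+\infty$.

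By dominated convergence, the expected increment of $F$ is at least $\alpha_h\bar f/16$ for large $s$, and its second moment is bounded. Short forward steps have density bounded below, so Lemma 4.1 applies. □

**Remark 4.6.** Part (b) applies to $V(s)=(1+s^2)^{1/4}$, whose Gibbs measure has all moments. The curve has a uniform tubular neighbourhood, and all derivatives of $V$ are bounded. An irreversible step requires $|v|>\sqrt\varepsilon/4$, so for small $h$ it has probability at most $e^{-c/h^2}$ from every point. The checked chain satisfies (1.2) by Proposition 2.2. A small failure rate of the check is thus, by itself, no evidence that the check can be dropped.

### 4.2 A Gaussian potential on Fermat's spiral

Roberts and Tweedie [14] showed that a discretized Langevin diffusion can be transient. The next example escapes in spite of a Metropolis test and a quadratic potential. Let

$$\Sigma=\{re^{ir^2}:r\in\mathbf R\}\subset\mathbf C,\qquad V(q)=|q|^2/2\quad(q\in\Sigma).$$

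This curve is the regular zero set of the real-analytic function $\operatorname{Im}(qe^{-i|q|^2})$. In contrast to $\Sigma_{\rm p}$, it has no uniform tubular neighbourhood.

**Proposition 4.7.** *For all $h,\beta>0$, $N\ge1$ and every initial point, the unchecked closest-root chain satisfies*

$$\lim_{j\to\infty}\frac{|Q_j|^2}{j}=\mathbf E\bigl[N\pi\kappa\,e^{-\beta N\pi\kappa/2}\bigr]>0\quad\text{almost surely}, \tag{4.2}$$

*where $\kappa$ is the integer nearest to $h^2p^2/\pi$ and $p\sim\mathcal N(0,\beta^{-1})$.*

*Proof.* Let $e$ be the unit tangent at $q=re^{ir^2}$. The derivative of $V$ along the curve is

$$b=\langle e,q\rangle=\frac r{\sqrt{1+4r^4}} .$$

It satisfies $|b|\le1/2$ and tends to zero at infinity. With scalar $v$, the predictor $\tilde q=q+ve$ has $|\tilde q|^2=|q|^2+2bv+v^2$.

A point $z\ne0$ lies on $\Sigma$ exactly when $|z|^2-\arg z\in\pi\mathbf Z$. If $\tilde q=0$, it is a root. Otherwise follow the line of roots from $\tilde q$ in a direction in which $|z|$ increases. The argument changes by at most $\pi/2$, so a root occurs before $|z|^2$ has grown by $2\pi$. The closest root $q'=\tilde q+\lambda n$ therefore satisfies $2|\lambda\langle\tilde q,n\rangle|+\lambda^2\le2\pi$. Consequently

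$$|q'-q|\le|v|+\sqrt{2\pi},\qquad \bigl|\,|q'|^2-|q|^2-v^2\bigr|\le|v|+2\pi .$$

Over $N$ steps, the changes of $|q|^2$ and of $H$ are thus bounded by $C(1+p^2)$, uniformly in $q$. The proposed change of $|q|^2$ tends to $+\infty$ with $|p|$, again uniformly. Hence from every point the chain increases $|q|^2$ by at least one with probability bounded below.

Now let $|q|\to\infty$ and $v^2\to h^2p^2\notin\pi(\mathbf Z+\frac12)$. Choose the sign of $n$ so that $\langle n,q\rangle>0$, and put $z=\tilde q+t\,n/(2|q|)$. Uniformly for bounded $t$,

$$|z|^2-|q|^2\to h^2p^2+t,\qquad \arg z-\arg q\to0 .$$

The roots accumulate exactly at $t\in\pi\mathbf Z-h^2p^2$. For the closest one, $|q'|^2-|q|^2\to\pi\kappa$. The normal correction and the force tend to zero, and the tangent lines at $q$ and $q'$ become parallel. So the speed is preserved in the limit, and the argument repeats at each of the $N$ steps.

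The proposed increment of $|q|^2$ therefore tends to $N\pi\kappa$, and $\Delta H\to N\pi\kappa/2$. By dominated convergence, the expected increment tends to the right-hand side of (4.2). Lemma 4.1 gives $|Q_j|\to\infty$, and the strong law for martingales gives (4.2). □

## 5 Loss of irreducibility

The reverse check restores invariance in all the examples above. We now show that (1.2) can fail at every step-size even when that check rejects nothing. Let

$$\Sigma=\{(x,|x|^2):x\in\mathbf R^d\},\qquad V(q)=|q|^4 . \tag{5.1}$$

**Lemma 5.1.** *Every solution of (2.2) satisfies $|q_k|\le R_0:=\max(1,1/h)$ for $0<k<N$.*

*Proof.* Write $q_k=(x_k,|x_k|^2)$. The vector $t=(x_k,2|x_k|^2)$ is tangent at $q_k$. Taking its scalar product with (2.2) gives

$$\langle q_{k-1}+q_{k+1},t\rangle=(2-4h^2|q_k|^2)\,\langle q_k,t\rangle .$$

For every $q=(x,|x|^2)\in\Sigma$,

$$\langle q,t\rangle\ge-|x||x_k|+2|x|^2|x_k|^2\ge-\tfrac18 .$$

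So the left-hand side is at least $-1/4$. Moreover $\langle q_k,t\rangle\ge|q_k|^2$. If $|q_k|>R_0$, the right-hand side is less than $-2$, which is impossible. □

**Proposition 5.2.** *Consider (5.1) with the closest-root solver. For every $h>0$ there is $R(h)<\infty$ such that, for all $N\ge3$ and $\beta>0$, every proposal lies in $\{|q|\le R(h)\}$. The chain is reversible with respect to $\mu$. Nevertheless (1.2) fails for a bounded observable from every initial point, with or without the reverse check.*

*Proof.* Reversibility follows from Lemma 3.2.

Since $N\ge3$, Lemma 5.1 bounds both $q_{N-2}$ and $q_{N-1}$. By (2.2), the predictor $(\tilde x,\tilde z)$ of the last step has norm at most $3R_0+4h^2R_0^3$.

Write $q_{N-1}=(\xi,|\xi|^2)$ and $q_N=(x,|x|^2)$. Then $q_N=(\tilde x,\tilde z)+\lambda(2\xi,-1)$ for some $\lambda$. Eliminating $\lambda$ gives

$$x+2|x|^2\xi=b:=\tilde x+2\tilde z\,\xi ,$$

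where $|b|$ is bounded in terms of $h$ alone. Lemma 3.2 gives $1+4\langle x,\xi\rangle\ge0$. Therefore

$$\tfrac12|x|^2\le|x|^2\bigl(1+2\langle x,\xi\rangle\bigr)=\langle b,x\rangle ,$$

so $|x|\le2|b|$. This defines $R(h)$.

The chain never visits a point of $\{|q|>R(h)\}$ other than its initial point. The time averages of the indicator of this set therefore tend to $0$ or $1$, whereas its Gibbs measure lies strictly between them. □

**Remark 5.3.** The confinement persists if Newton's method is applied to the constraint $|x|^2-z=0$ from the unconstrained Verlet point, normal force included. The equation for the multiplier has degree at most two, so Newton's method can converge only to a root nearest to its starting point. In the last step that point is bounded, and so is one of the roots, by the proof above.

**Remark 5.4.** For fixed endpoints, the discrete action of (5.1) tends to $-\infty$ as the interior points go to infinity. It attains a maximum, so any two points of $\Sigma$ are joined by a solution of (2.2). For distant endpoints, however, this solution uses a root that the solver does not return. The existence of stationary paths, on which [2, Lemma 4.4] rests, therefore does not give irreducibility. Proposition 5.2 shows that no smallness condition on $\tau$ repairs this for potentials that are merely smooth and bounded below.

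## 6 Related problems

Proposition 3.4 concerns a single constraint, and we do not have a corresponding classification in higher codimension. For $N\ge2$, the biased potentials constructed in Lemma 3.1 depend on $h$ and are steep. We have not proved that bias is generic in that case. The examples of Section 4 are established only for the closest-root solver, and Proposition 5.2 leaves the case $N=2$ aside.
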